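# Wavelet shrinkage with non-linear noise impact: oracle inequalities without remainder

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model $z(u_n-\varepsilon_n^\star)+\varepsilon_n$, Garcin and Guégan (2015) bound the error of wavelet thresholding by an oracle term plus a remainder which does not decrease with the sample size. We remove this remainder for a known noise law of scale $\sigma\le1$, a fixed grid of mesh at most $\sigma^2$, and a Lipschitz function $z$ which is periodic up to a known linear term. For Gaussian noise a standard deconvolution suffices, at the price of larger noise levels at fine scales. Our main result shows that this price can be reduced, or avoided, for ordinary smooth noise of order $\beta\ge1$ with a bounded density and exponential tails. Suppose that $z'$ is Lipschitz. If $\beta=1$, as for exponential noise, a soft-thresholding estimator satisfies the Donoho–Johnstone inequality, up to a constant, with the noise level of the linear model and with no shape constraint on $z$. If $1<\beta<5/2$, as for Laplace noise, the degree of ill-posedness falls from $\beta$ to $\beta-1$ wherever $z'$ stays away from zero. For fixed $\sigma$, quasi-uniform grids and $\beta\ne3/2$, under a further regularity condition on the noise, the dependence of our noise levels on scale and slope is optimal up to a logarithm.

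**Keywords:** wavelets, dynamical systems, thresholding, oracle inequality, Berkson errors, leptokurtic noise, nonequispaced design, non-linear noise impact.

## 1 Introduction

Donoho and Johnstone (1994) proved that thresholding wavelet coefficients performs within a logarithmic factor of an oracle who knows which coefficients to keep [12]. Garcin and Guégan (2015) studied what becomes of this property when the noise passes through the unknown function [14].

Their motivation is a dynamical system $x_{t+1}=z(x_t)$ measured as $u_t=x_t+\varepsilon_t$, so that $u_{t+1}=z(u_t-\varepsilon_t)+\varepsilon_{t+1}$. After sorting the states, they work with the model

$$y_n=z(u_n-\varepsilon_n^\star)+\varepsilon_n,\qquad 1\le n\le N,\tag{1}$$

where the grid $(u_n)$ is given and the $2N$ errors are independent and identically distributed. All our results concern model (1), and not the dependent pairs of a raw orbit.

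Their main thresholding result, Theorem 4 of [14], leaves three difficulties. It relies on a linearisation, which adds a remainder of order $\sigma^4$ however large $N$ is. Its best threshold involves the unknown derivative $z'$. Finally, it is restricted to Gaussian noise, and leptokurtic noise is examined only by simulation.

In statistics, (1) is a regression with Berkson errors [2]. The established remedy for the bias is to deconvolve the conditional mean of $y_n$ [9, 16, 17]. When the characteristic function of the noise decays like $|t|^{-\beta}$, this multiplies the variance of a coefficient of scale $h$ by $(1+\sigma/h)^{2\beta}$. For smoothness $s$, the squared error is then of order $N^{-2s/(2s+2\beta+1)}$ instead of $N^{-2s/(2s+1)}$.

Our objective is an oracle inequality which has no remainder and whose oracle is better than that of deconvolution. We assume a known noise law, a grid of mesh at most $\sigma^2$, and periodic boundary conditions.

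- ▷ For Gaussian noise, we remove the remainder and keep a factor equivalent to $2\log N$ (Theorem 1). This adapts known techniques [11, 15] and serves as a benchmark.
- ▷ For ordinary smooth noise with a bounded density and exponential tails, and for $z$ smooth enough, we replace $(1+\sigma/h)^{2\beta}$ by its minimum with $(1+\sigma/(ha^2))^{2\beta-2}$, where $a=|z'|+h$ (Theorem 2). This is our main result. For $\beta=1$ the factor equals one, whatever the shape of $z$. The thresholds do not require $z'$.
- ▷ For regular noise of fixed scale and order $\beta\in[1,5/2)\setminus\{3/2\}$, this dependence on $h$ and $a$ cannot be improved (Theorem 3). This gives the minimax exponent under the smoothness assumptions of [14].

The gain comes from deconvolving in the response as well as in the state. For monotone functions, deconvolution of the responses is the basis of unlinked regression [5, 18, 1]. Here $z$ may have any number of critical points and flat pieces, in unknown positions. We localise both deconvolutions and obtain bounds on the wavelet coefficients of $z$ itself. Near a critical point we use rectangles of size $h\times h^2$, the parabolic scaling familiar from edge recovery [4].

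Section 2 recalls the earlier results, Section 3 states ours, and Section 4 gives examples. The proofs are in the appendices.

## 2 Standard wavelet shrinkage and deconvolution

We write $F_\lambda(x)=\operatorname{sign}(x)(|x|-\lambda)_+$ for the soft-threshold filter and $\hat z_l$ for the wavelet coefficients of the signal.

- ▷ **Linear noise.** If $N$ coefficients are observed in Gaussian white noise of variance $v$, the threshold $\sqrt{2v\log N}$ gives an error at most $(1+2\log N)\big(v+\sum_l\min(\hat z_l^2,v)\big)$ [12].

- ▷ **Linearised noise.** For Gaussian noise and a $K'$-Lipschitz derivative, Theorem 4 of [14] states the bound
$$(1+2\log N)\Big(\sigma^2(\bar{\mathcal V}+\bar\Gamma)+\sum_l\min\big(\hat z_l^2,\sigma^2(\mathcal V_l+\Gamma_l)\big)\Big)+\frac34N\bar{\mathcal V}(K'\sigma^2)^2.\tag{2}$$
Here $V_n$ is the size of the $n$-th Voronoi cell, $\mathcal V_l=\sum_nV_n^2\psi_l(u_n)^2$, $\Gamma_l$ is the same sum weighted by $z'(u_n)^2$, and bars denote averages over $l$. A variant uses a Lipschitz constant of $z$ in the threshold instead of $z'$. On a regular grid, $N\bar{\mathcal V}$ is of order one. The remainder reflects a real bias: for $z(x)=4x(1-x)$ one has $\mathbb E y_n=z(u_n)-4\sigma^2$.

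- ▷ **Deconvolution of the mean.** Deconvolved wavelets remove such a bias [11, 15]. For classical errors in variables, the rate $N^{-2s/(2s+2\beta+1)}$ is due to Fan and Truong (1993) [13], and a wavelet oracle inequality is given in [6]. These methods and their Berkson counterparts do not use the law of the additive error. In model (1) this law is that of $\varepsilon^\star$, and we do use it.

- ▷ **Deconvolution of quantiles.** A quantile of a distribution function of smoothness $s$ can be deconvolved with squared error of order $N^{-2s/(2s+2\beta-1)}$ when $\beta>1/2$ [7]. Since a monotone $z$ is a reparametrised quantile function, this is the closest precedent for our exponent.

## 3 Main results

We use the following assumptions.

**(A1)** *The function $z:\mathbb R\to\mathbb R$ is $K$-Lipschitz, $|z(0)|\le K$, and $z(x+1)=z(x)+\kappa$. The constants $K\ge1$ and $\kappa\in\mathbb Z$ are known.*

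**(A1')** *For a known integer $m\ge2$, the derivatives $z',\dots,z^{(m-1)}$ are $K$-Lipschitz.*

**(A2)** *The grid $0\le u_1<\dots<u_N<1$, $N\ge2$, is deterministic. Its Voronoi cells $E_n\subset[0,1)$ have lengths $V_n$, and $\Delta=\max_nV_n\le\sigma^2$.*

**(A3)** *The errors in (1) are independent copies of $\varepsilon=\sigma\xi$. The scale $\sigma\in(0,1]$ is known, and $\xi$ is centred, with known density $f$ and characteristic function $\phi$.*

**(A4)** *The density $f$ is bounded, $\mathbb Ee^{c|\xi|}<\infty$ for some $c>0$, and $\phi$ has no real zero. For some $\mu\in\mathbb R$, $B>0$ and $1\le\beta<m+\frac12$, the function $b(t)=e^{i\mu t}/\phi(t)$ satisfies*
$$|b(t)|+(1+|t|)|b'(t)|\le B(1+|t|)^\beta.$$

We write $\mathcal Z$ for the set of functions satisfying (A1) and (A1'). The case $m=2$ is the smoothness assumed in [14]. The boundary condition covers periodic functions and lifts of circle maps.

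The condition $\Delta\le\sigma^2$ selects the regime where the remainder matters, since otherwise $\sigma^4<\sigma^2\Delta$. No orthogonality on the grid is assumed, and errors are measured in $L^2[0,1]$. We call the grids *quasi-uniform* if $N\Delta$ stays bounded.

Let $(\psi_l)$ be a periodised orthonormal wavelet basis with mother wavelet $\Psi$ [8]. For $l=(j,k)$, $0\le k<2^j$, we put $h_l=2^{-j}$ and $x_l=k2^{-j}$, so that $\psi_l$ is the periodisation of $h_l^{-1/2}\Psi((\cdot-x_l)/h_l)$. The constant function is included, with $h_l=1$ and $x_l=0$. We set
$$\hat z_l=\int_0^1(z(x)-\kappa x)\psi_l(x)\,dx.$$
Estimated coefficients $\tilde z_l$ define the estimator $\tilde z(x)=\kappa x+\sum_l\tilde z_l\psi_l(x)$.

Let $D$ be the Fourier multiplier $1/\phi(\sigma\omega)$, so that $\mathbb E[DF(x+\varepsilon)]=F(x)$. Let $Y$ be the step function equal to $y_n$ on $E_n$, and put
$$Y_l=\int_0^1(Y(u)-\kappa u)D\psi_l(u)\,du,\qquad \mathcal V_l^D=\sum_nV_n\int_{E_n}(D\psi_l)^2.$$

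### 3.1 Threshold estimator for Gaussian noise

In this subsection $\Psi$ is the Meyer wavelet and $\xi$ is standard Gaussian. Put
$$v_l^G=\sigma^2(1+K^2)\mathcal V_l^D,\qquad \lambda_l=\sqrt{v_l^G}\Big(\sqrt{2\log N}+\frac{\sqrt\Delta}\sigma\Big),\qquad M_l=2Kh_l^{3/2}\int|x\Psi(x)|\,dx.$$
We take $\tilde z_l=F_{\lambda_l}(Y_l)$ if $h_l\ge\sigma$ or $v_l^G\le M_l^2$, and $\tilde z_l=0$ otherwise.

**Theorem 1.** *Assume (A1), (A2) and (A3), with Gaussian noise.*

*(i) With $C$ depending only on $K$ and $\Psi$,*
$$\mathbb E\|\tilde z-z\|^2\le\sum_l\min\Big\{\hat z_l^2,\Big(\sqrt{1+2\log N}+\frac{2\sqrt\Delta}\sigma\Big)^2v_l^G\Big\}+\frac{C\sigma^2}N.$$

*(ii) For $m=2$, fixed $\sigma$ and quasi-uniform grids, the error is $O((\log N)^{-2})$ uniformly on $\mathcal Z$. If $\kappa=0$, this is the minimax order.*

Unlike (2), this bound tends to zero. However, $\mathcal V_l^D$ grows very quickly at scales finer than $\sigma$, and by (ii) a slow rate is unavoidable for Gaussian noise.

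### 3.2 Threshold estimator for ordinary smooth noise

From now on $\Psi$ is a Daubechies wavelet of class $C^{m+2}$, supported in $[-S,S]$ with $S\ge1$, and with at least two vanishing moments. Put
$$L=\log(e/\Delta)\le1+\log N,\qquad \tau=\sigma\sqrt{L\Delta}.$$
Let $f_\sigma$ be the density of $\varepsilon$. If the evolution function is $g$, an observation at $u$ has density
$$p_g(u,y)=\int_{\mathbb R}f_\sigma(u-x)f_\sigma(y-g(x))\,dx.$$
For a rectangle $R=I\times J$ of area $|R|$, we compare
$$T(R)=|\{u\in I:Y(u)\in J\}|\qquad\text{with}\qquad P_g(R)=\iint_Rp_g.$$

Let $\mathcal R$ be the set of products $I\times J$ of dyadic intervals such that $I\subset[0,1)$, $J$ meets $[-1/\Delta,1/\Delta]$, $|I|\le\sigma$, $|J|\le\sigma$ and $|R|\ge\sigma L\Delta$. Given a constant $c_0$, let $\mathcal C$ be the set of $g\in\mathcal Z$ such that

$$|Y_l-\hat g_l|<c_0\tau(1+\sigma/h_l)^\beta\quad\text{whenever }h_l\ge L\Delta,\tag{3}$$

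$$|T(R)-P_g(R)|<c_0\sqrt{L\Delta|R|/\sigma}\quad\text{for all }R\in\mathcal R.\tag{4}$$

Let $Z_l$ and $\lambda_l$ be the midpoint and the half-length of $[\inf_{g\in\mathcal C}\hat g_l,\ \sup_{g\in\mathcal C}\hat g_l]$. The estimator is
$$\tilde z_l=F_{\lambda_l}(Z_l),$$
with $\tilde z_l=0$ if $\mathcal C$ is empty. Thus $\tilde z_l$ is the point of this interval closest to zero, following the optimal-recovery view of soft thresholding in [10]. It is measurable, because $\mathcal C$ is relatively open in $\mathcal Z$, which is separable for the uniform distance.

**Theorem 2.** *Assume (A1), (A1'), (A2), (A3) and (A4). Put $a_l=|z'(x_l)|+h_l$ and*
$$v_l=\sigma^2\Delta\,\min\left\{\Big(1+\frac\sigma{h_l}\Big)^{2\beta},\ \Big(1+\frac\sigma{h_la_l^2}\Big)^{2\beta-2}\right\}.\tag{5}$$
*There are constants $c_0$ and $C$, depending only on $K$, $m$, $\Psi$, the law of $\xi$ and the constants in (A4), such that the following hold.*

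*(i) With probability at least $1-C\Delta^2$, for all $l$ simultaneously,*
$$(\tilde z_l-\hat z_l)^2\le\min(\hat z_l^2,\ CLv_l).$$

*(ii) The error satisfies*
$$\mathbb E\|\tilde z-z\|^2\le\sum_l\min(\hat z_l^2,\ CLv_l)+C\Delta^2.$$

*(iii) In particular, if $\beta=1$, then for every $z\in\mathcal Z$,*
$$\mathbb E\|\tilde z-z\|^2\le C\log N\,\Big(\sigma^2\Delta+\sum_l\min(\hat z_l^2,\ \sigma^2\Delta)\Big).\tag{6}$$

On a quasi-uniform grid, (6) has the form of (2) with the remainder deleted, up to a constant. It holds in the exact non-linear model, uniformly in $\sigma$.

The first term of the minimum in (5) is the noise level of deconvolution. The second uses the slope of $z$, and is smaller by a factor of order $(h_l/\sigma)^2$ at fine scales where $|z'|$ is of order one. In (2) the slope only amplifies the noise, whereas here it also carries information.

### 3.3 Minimax rates

For $s\ge2$, let $\mathcal Z_s$ be the set of $z\in\mathcal Z$ such that $z(x)-\kappa x$ has Hölder norm of order $s$ at most $K$. Put
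$$\beta^*=\min(\beta,\ 3\beta-3).$$

**Corollary 1.** *Under the assumptions of Theorem 2, let $\sigma$ be fixed and the grids quasi-uniform.*

*(i) The error is $O\big((\log N/N)^{4/(5+2\beta^*)}\big)$ uniformly on $\mathcal Z$.*

*(ii) Suppose that $\Psi$ has more than $s$ vanishing moments. The error is $O\big((\log N/N)^{2s/(2s+2\beta-1)}\big)$ uniformly on $\{z\in\mathcal Z_s:|z'|\ge1/2\}$, and on all of $\mathcal Z_s$ if $\beta=1$.*

The lower bounds need one more assumption.

**(A5)** *For some $\nu>0$, $\mathbb Ee^{\nu|\xi|}<\infty$ and $|\phi(t\pm i\nu)|\le B(1+|t|)^{-\beta}$ for real $t$. Moreover, $f(t)\ge B^{-1}e^{-2\nu|t|}$ for all $t$. If $\kappa\ge1$, it is enough that $f$ vanishes on some $(-\infty,t_0)$ and satisfies this lower bound for $t\ge t_0+1$.*

**Theorem 3.** *Assume (A3) and (A5), with $m=2$, $1\le\beta<5/2$ and $\beta\ne3/2$. Fix $\sigma$ and $s\ge2$, and let $K$ be large enough in terms of $\kappa$ and $s$. Put*
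$$v(h,a)=N^{-1}\min\{h^{-2\beta},(ha^2)^{2-2\beta}\}.$$
*There is $c>0$ such that the following hold for every grid of $N$ points.*

*(i) If $h$ and $a$ are powers of two with $4Sh\le a\le1/8$, there is an index $l$ with $h_l=h$ such that every estimator $\tilde z_l$ satisfies*
$$\sup_{z\in\mathcal Z,\ a/2\le|z'(x_l)|\le2a}\mathbb E(\tilde z_l-\hat z_l)^2\ge c\min\{h^5,v(h,a)\}.$$

*(ii) Every estimator has maximal error at least $cN^{-4/(5+2\beta^*)}$ on $\mathcal Z$.*

*(iii) Every estimator has maximal error at least $cN^{-2s/(2s+2\beta-1)}$ on $\mathcal Z_s$. If $\kappa\ge1$, this also holds on $\{z\in\mathcal Z_s:z'\ge1/2\}$.*

Since $\hat z_l^2\le Ch_l^5$ on $\mathcal Z$, assertion (i) matches Theorem 2(i) on quasi-uniform grids, up to the factor $L$. By (ii), $\beta=1$ is the only order covered by Theorem 3 for which any estimator can satisfy (6) on all of $\mathcal Z$.

## 4 Examples

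The centred gamma law of shape $\beta\in[1,5/2)$ has $b(t)=(1-it)^\beta$, the exponential law being the case $\beta=1$. The Laplace law has $b(t)=1+t^2$ and $\beta=2$. These laws are leptokurtic and satisfy (A4) with $m=2$. They satisfy (A5) with $\nu=1/2$, provided $\kappa\ge1$ in the gamma case.

Inequality (6) does not rely on a boundary of the support. The density $\frac34e^{-t}\mathbf 1_{t>0}+\frac14e^{t}\mathbf 1_{t\le0}$ has characteristic function $(1+it/2)/(1+t^2)$. After centring, it satisfies (A4) and (A5) with $\beta=1$, for every $\kappa$.

Consider next Laplace noise and a function $z\in\mathcal Z_s$ with finitely many critical points per period. Suppose that $|z'|$ is at least a constant times the distance to these points, as near the maximum of the logistic map. Under the conditions of Corollary 1(ii) on $\sigma$, $\Psi$ and the grid,
$$\sum_{l:\,h_l=h}v_l\le\frac{C\Delta}h\int_0^1\min(h^{-4},h^{-2}t^{-4})\,dt\le C\Delta h^{-9/2}.$$
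Theorem 2 then bounds the error by $C\inf_{h\le1}(L\Delta h^{-9/2}+h^{2s})$.

| Noise | Functions | Deconvolution of the mean | Theorem 2 | Minimax |
|---|---|---|---|---|
| Exponential | $\mathcal Z_s$ | $2s/(2s+3)$ | $2s/(2s+1)$ | yes, if $\kappa\ge1$ |
| Gamma, shape $5/4$ | $\mathcal Z$ | $8/15$ | $8/13$ | yes, if $\kappa\ge1$ |
| Laplace | $\mathcal Z_s$, $z'\ge1/2$ | $2s/(2s+5)$ | $2s/(2s+3)$ | yes, if $\kappa\ge1$ |
| Laplace | $\mathcal Z_s$, non-degenerate critical points | $2s/(2s+5)$ | $4s/(4s+9)$ | not claimed |
| Laplace | $\mathcal Z$ | $4/9$ | $4/9$ | yes |

Table 1: Exponent of $1/N$ in the squared error, up to logarithms, for $m=2$, fixed $\sigma$, large $K$ and quasi-uniform grids.

## 5 Conclusion

Under our assumptions, the remainder in the oracle inequality of [14] can be removed, and the cost depends on the noise.

- ▷ For Gaussian noise, the worst-case rate over periodic functions is logarithmic.
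- ▷ For noise of order one, the inequality of the linear model holds up to a constant.
- ▷ For higher orders, the cost is bounded locally by (5), which is sharp in the setting of Theorem 3.

We have not optimised the constants of Theorem 2, and we do not provide a fast algorithm for its estimator. Unknown noise laws are not covered, nor are the Cauchy and uniform laws, which violate (A4).

## A Lemmas

The letters $c$ and $C$ denote positive constants which may change from line to line. We use three standard facts.

- ▷ *Gaussian concentration* [3]. An $M$-Lipschitz function of a standard Gaussian vector has variance at most $M^2$, and deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2M^2)}$.
- ▷ *Bernstein's inequalities* [3, 20]. Each of the following holds with probability at least $1-2e^{-x}$. A sum of independent variables in $[0,M]$, with variance $v$, deviates from its mean by at most $\sqrt{2vx}+Mx$. A sum $\sum c_nX_n$ of independent centred variables of sub-exponential norm at most $M$ is bounded in modulus by $CM\big((x\sum c_n^2)^{1/2}+x\max|c_n|\big)$.
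- ▷ *Two-point bound* [19]. For two parameters at Hilbert distance $d$, any estimator has average squared error at least $d^2(1-\mathrm{TV})/4$, where TV is the total variation distance of the two laws. Moreover $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$, and KL is additive over independent observations.

We also record the bias of $Y_l$. The function $\bar z(u)=\mathbb Ez(u-\varepsilon)$ is $K$-Lipschitz, and $\mathbb Ey_n=\bar z(u_n)$. Since $\varepsilon$ is centred, the definition of $D$ gives $\int_0^1(\bar z(u)-\kappa u)D\psi_l(u)\,du=\hat z_l$. With $c_n=\int_{E_n}D\psi_l$, the Cauchy–Schwarz inequality yields

$$Y_l-\mathbb EY_l=\sum_nc_n(y_n-\mathbb Ey_n),\qquad\sum_nc_n^2\le\mathcal V_l^D,\qquad|\mathbb EY_l-\hat z_l|\le K\sum_nV_n\int_{E_n}|D\psi_l|\le K\sqrt{\Delta\mathcal V_l^D}.\tag{7}$$

**Lemma 1.** *Let $X$ be centred, with $\mathbb EX^2\le v$ and $\mathbb P(|X|>t)\le2e^{-t^2/(2v)}$ for all $t>0$. Let $|x_0|\le\epsilon\sqrt v$ and $\lambda=\sqrt v(\sqrt{2\log N}+\epsilon)$. For every real $\theta$,*
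$$\mathbb E\big(F_\lambda(\theta+x_0+X)-\theta\big)^2\le\min\big\{\theta^2,(\sqrt{1+2\log N}+2\epsilon)^2v\big\}+\frac{2v}{N\log N}.$$

*Proof.* The number $F_\lambda(\theta+x)-\theta$ is the median of $x-\lambda$, $-\theta$ and $x+\lambda$. Its modulus is therefore at most $\max\{|\theta|,(|x|-\lambda)_+\}$. With $t_1=\sqrt{2\log N}$,
$$\mathbb E(|X|-t_1\sqrt v)_+^2\le4ve^{-t_1^2/2}\int_0^\infty te^{-t_1t}dt=\frac{2v}{N\log N},$$
which gives the first bound.

The error also equals $x_0+X-U$, where $U$ is $\theta+x_0+X$ clipped to $[-\lambda,\lambda]$. As $U$ is a non-decreasing function of the centred variable $X$, we have $\mathbb E[XU]\ge0$. The $L^2$ norm of the error is thus at most $|x_0|+\sqrt{v+\lambda^2}$, which gives the second bound. □

Lemmas 2 to 5 are stated under the assumptions of Theorem 2.

**Lemma 2.** *If $c_0$ is large enough, then $\mathbb P(z\notin\mathcal C)\le C\Delta^2$.*

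*Proof.* We apply Bernstein's inequalities with $x=5L$.

Consider (3), with $h=h_l\ge L\Delta$. The $k$-th Fourier coefficient of $\psi_l$ is at most $Ch^{1/2}(1+h|k|)^{-m-2}$ in modulus. Since $\beta<m+\frac12$,
$$\|D\psi_l\|_2+h^{1/2}\|D\psi_l\|_\infty\le C(1+\sigma/h)^\beta.$$
The variables $y_n-\mathbb Ey_n$ have sub-exponential norm at most $C\sigma$, because $|y_n-z(u_n)|\le K|\varepsilon_n^\star|+|\varepsilon_n|$. By (7) and $\mathcal V_l^D\le\Delta\|D\psi_l\|_2^2$, with probability at least $1-2e^{-5L}$,
$$|Y_l-\hat z_l|\le C(1+\sigma/h)^\beta\big(\sigma\sqrt{L\Delta}+\sigma L\Delta h^{-1/2}+\Delta\big).$$
Each term in the last bracket is at most $\tau$, since $h\ge L\Delta$ and $\Delta\le\sigma^2$.

Consider (4). The sum $T(R)=\sum_n|E_n\cap I|\mathbf 1_{y_n\in J}$ has terms in $[0,\Delta]$ and variance at most $\|f\|_\infty\Delta|R|/\sigma$. The function $u\mapsto\int_Jp_z(u,y)dy$ is $(2K\|f\|_\infty/\sigma)$-Lipschitz, so
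$$|\mathbb ET(R)-P_z(R)|\le C|I|\Delta/\sigma\le C\Delta.$$
On $\mathcal R$ we have $L\Delta\le\sqrt{L\Delta|R|/\sigma}$. Hence (4) holds for $g=z$ and this $R$ with probability at least $1-2e^{-5L}$.

Both sides of a rectangle in $\mathcal R$ have length at least $\Delta$. There are therefore at most $C\Delta^{-3}$ constraints in all, and a union bound concludes. □

For $F\in L^1(\mathbb R)$, let $\|F\|_*$ be the infimum of $\sum_k|c_k||I_k|^{1/2}$ over representations $F=\sum_kc_k\mathbf 1_{I_k}$ with dyadic intervals of length at most $\sigma$.

Given a constant $A$ and $0<H\le A\sigma$, an *$H$-profile* is a compactly supported function $F$, with $F^{(m)}$ Lipschitz, such that
$$\|F\|_1\le A\sigma,\qquad\|F'\|_1\le A,\qquad\|F^{(m+1)}\|_1\le AH^{-m}.$$
In the next two lemmas, $C$ may depend on $A$.

**Lemma 3.** *If $F$ is an $H$-profile, then $DF\in L^1$, $\mathbb E[DF(x+\varepsilon)]=F(x)$ for every $x$, and*
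$$\|DF\|_*\le CH^{1/2}(\sigma/H)^\beta.$$

*Proof.* Let $r\le\sigma$ be a power of two. A function which is constant on the dyadic intervals of length $r$ satisfies $\|\cdot\|_*\le r^{-1/2}\|\cdot\|_1$. Averaging a function $G$ on these intervals changes it by at most $r\|G'\|_1$ in $L^1$. Telescoping the averages at scales $r,r/2,\dots$ gives
$$\|G\|_*\le Cr^{-1/2}(\|G\|_1+r\|G'\|_1).\tag{8}$$
By rounding, (8) holds for every $r\le\sigma$.

Put $r_q=2^{-q}\sigma$ and take a smooth partition of unity $1=\chi_0(\sigma\omega)+\sum_{q\ge1}\chi(r_q\omega)$. Here $\chi_0$ is supported in $[-2,2]$ and $\chi$ in $\{1/2\le|t|\le2\}$. Let $F=\sum_qF_q$ be the corresponding frequency decomposition.

Up to a translation, $D$ is the multiplier $b(\sigma\omega)$. By the Cauchy–Schwarz inequality and Plancherel's theorem, a multiplier $M(r\omega)$ has a kernel of $L^1$ norm at most $C(\|M\|_2+\|M'\|_2)$. For $M(t)=t^k\chi(t)b(2^qt)$ with a fixed $k\in\mathbb Z$, this is at most $C2^{q\beta}$ by (A4). Hence, for $q\ge1$,
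$$\|DF_q\|_1+r_q\|(DF_q)'\|_1\le C2^{q\beta}\min\big(r_q\|F'\|_1,\ r_q^{m+1}\|F^{(m+1)}\|_1\big)\le C2^{q\beta}r_q\min\big(1,(r_q/H)^m\big).$$
For $q=0$ the left side is at most $C\|F\|_1\le C\sigma$, so the final bound holds too. By (8),
$$\|DF\|_*\le C\sigma^\beta\sum_{q\ge0}r_q^{1/2-\beta}\min\big(1,(r_q/H)^m\big)\le C\sigma^\beta H^{1/2-\beta},$$
since $\frac12<\beta<m+\frac12$.

The series $\sum_qDF_q$ converges in $L^1$, so $\mathbb E[DF(\cdot+\varepsilon)]=F$ almost everywhere. Both sides are continuous, because $f$ is bounded. □

**Lemma 4.** *Let $z,g\in\mathcal C$. If $W$ is an $r$-profile and $G$ is an $H$-profile, then*
$$\Big|\int_{\mathbb R}W(x)\big[G(z(x))-G(g(x))\big]dx\Big|\le C\sqrt{L\Delta}\;\sigma^{2\beta-1/2}(rH)^{1/2-\beta}.\tag{9}$$

*Proof.* We first show that every dyadic rectangle $R=I\times J\subset\mathbb R^2$ with sides at most $\sigma$ satisfies
$$|P_z(R)-P_g(R)|\le C\sqrt{L\Delta|R|/\sigma}.\tag{10}$$
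Both densities are invariant under the translation $(1,\kappa)$, so we may take $I\subset[0,1)$. If $R\in\mathcal R$, then (10) follows from (4).

In any case, $P_z(R)$ and $P_g(R)$ are at most $\|f\|_\infty|R|/\sigma$, which gives (10) when $|R|<\sigma L\Delta$. If $J$ misses $[-1/\Delta,1/\Delta]$, they are also at most $C\Delta$ by Markov's inequality. The geometric mean of the two bounds then gives (10).

By Fubini's theorem and Lemma 3, the integral in (9) equals $\iint DW(u)DG(y)(p_z-p_g)(u,y)\,du\,dy$. By (10), its modulus is at most $C\sqrt{L\Delta/\sigma}\,\|DW\|_*\|DG\|_*$. Lemma 3 concludes. □

The next lemma turns the non-linear quantities in (9) into linear ones, with no second-order error.

**Lemma 5.** *Let $z,g\in\mathcal C$ and $\rho=\|z-g\|_\infty^{1/2}$. Let $\eta\in C^{m+1}$ be supported in $[-S,S]$, let $x_0\in\mathbb R$, and put*
$$\eta_h=h^{-1/2}\eta((\cdot-x_0)/h),\qquad\alpha=|z'(x_0)|,\qquad A_1=800KS.$$
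*Suppose that $\max(h,\rho)\le A\sigma$ for a constant $A\ge1$. If $\alpha\ge A_1(h+\rho)$, or if $\rho\le h$, then*
$$\Big|\int(z-g)\eta_h\Big|\le C\tau\Big(\frac\sigma{h(\alpha+h)^2}\Big)^{\beta-1},$$
*where $C$ may depend on $\eta$ and $A$.*

*Proof.* **First case: $\alpha\ge A_1(h+\rho)$.** Profiles are stable under reflection, so (9) also holds for $(-z,-g)$. We may therefore assume $z'(x_0)=\alpha$. Put
$$r=\frac{\min(\alpha,A_1A\sigma)}{8K},\qquad U=[x_0-2r,x_0+2r],\qquad J=\Big[z(x_0)-\frac{\alpha r}4,\ z(x_0)+\frac{\alpha r}4\Big].$$
Then $r\ge100S\max(h,\rho)$. Since $\rho\le\alpha\le K$,
$$Sh\le r/100,\qquad\rho^2\le\alpha r/100,\qquad c\alpha\sigma\le r\le C\sigma.\tag{11}$$

Landau's inequality $\|F'\|_\infty^2\le2\|F\|_\infty\|F''\|_\infty$ gives $\|z'-g'\|_\infty\le2\sqrt K\rho\le\alpha/4$. Also $|z'-\alpha|\le2Kr\le\alpha/4$ on $U$. So $z'$ and $g'$ lie in $[\alpha/2,2\alpha]$ on $U$.

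Let $\zeta_0$ and $\zeta_1$ be the inverses of $z|_U$ and $g|_U$. By (11), they are defined on $J$ and map it into $[x_0-r,x_0+r]$. For $t\in[0,1]$, define on $J$
$$\zeta_t=(1-t)\zeta_0+t\zeta_1,\qquad\varphi_t=\eta_h\circ\zeta_t.$$
We have $\zeta_t'\ge1/(2\alpha)$ and $|\zeta_t(z(x_0))-x_0|\le2\rho^2/\alpha$. If $|y-z(x_0)|\ge\alpha r/8$, it follows that $|\zeta_t(y)-x_0|\ge r/16-r/50>Sh$. Thus $\varphi_t$ is supported in the middle half of $J$, in an interval of length at most $4S\alpha h$. We extend it by zero.

The formula for the derivatives of an inverse gives $|\zeta_t^{(k)}|\le C\alpha^{1-2k}$ for $1\le k\le m$. As $h\le\alpha$, this is at most $Ch(\alpha h)^{-k}$. By the chain rule,
$$\|\varphi_t^{(k)}\|_\infty\le Ch^{-1/2}(\alpha h)^{-k},\qquad0\le k\le m.\tag{12}$$

Let $W$ be a smooth cut-off at scale $r$, supported in $U$ and equal to one on $[x_0-r,x_0+r]$. Let $\vartheta$ be a smooth cut-off at scale $\sigma$, equal to one on an interval of length $C\sigma$ which contains $z(U)\cup g(U)$. Put
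$$G_t(y)=\vartheta(y)\int_{-\infty}^y\varphi_t.$$
Then $W$ is an $r$-profile. By (12) and $\alpha h\le C\sigma$, the function $G_t/(\alpha h^{1/2})$ is an $\alpha h$-profile, uniformly in $t$.

Let $\Omega(x,y)=\mathbf 1_{y<z(x)}-\mathbf 1_{y<g(x)}$. For $y\in J$ and any continuous $F$,
$$\int_UF(x)\Omega(x,y)\,dx=\int_{\zeta_0(y)}^{\zeta_1(y)}F.$$
By (11), $\eta_h(x)\Omega(x,y)$ vanishes unless $x\in U$ and $y\in J$. Therefore
$$\int(z-g)\eta_h=\int_J\int_{\zeta_0(y)}^{\zeta_1(y)}\eta_h(x)\,dx\,dy=\int_0^1\int_J(\zeta_1-\zeta_0)\varphi_t\,dy\,dt.$$
Since $W=1$ between $\zeta_0(y)$ and $\zeta_1(y)$, we also have
$$\int W\,[G_t(z)-G_t(g)]=\iint W(x)\varphi_t(y)\Omega(x,y)\,dx\,dy=\int_J(\zeta_1-\zeta_0)\varphi_t\,dy.$$
Together, these give the exact identity
$$\int(z-g)\eta_h=\int_0^1\int W\,[G_t(z)-G_t(g)]\,dx\,dt.$$
By Lemma 4 and $r\ge c\alpha\sigma$, its modulus is at most
$$C\alpha h^{1/2}\sqrt{L\Delta}\,\sigma^{2\beta-1/2}(\sigma\alpha^2h)^{1/2-\beta}=C\tau\Big(\frac\sigma{h\alpha^2}\Big)^{\beta-1}.$$
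This is the claim, since $\alpha+h\le2\alpha$.

**Second case: $\rho\le h$ and $\alpha<2A_1h$.** On $[x_0-Sh,x_0+Sh]$, both $z$ and $g$ stay within $C_1h^2$ of $z(x_0)$, for a constant $C_1$. Fix a smooth compactly supported $G_0$ with $G_0(t)=t$ on $[-C_1,C_1]$.

Then $W=h^{1/2}\eta_h$ is an $h$-profile and $G=G_0((\cdot-z(x_0))/h^2)$ is an $h^2$-profile. Moreover,
$$\int(z-g)\eta_h=h^{3/2}\int W\,[G(z)-G(g)].$$
By Lemma 4, its modulus is at most $C\sqrt{L\Delta}\,\sigma^{2\beta-1/2}h^{3-3\beta}\le C\tau(\sigma/h^3)^{\beta-1}$. This is the claim, since $\alpha+h\le Ch$. □

The last lemma is used for the lower bounds. In it and in Appendix E, constants may depend on $\sigma$, and $w_k=\omega_k\pm i\nu/\sigma$ with $\omega_k$ real. Thus $|w_k|$ is comparable to $1+|\omega_k|$.

**Lemma 6.** *Assume (A3) and (A5). For $z,g\in\mathcal Z$, put*
$$\Xi(w_1,w_2)=\int_0^1e^{iw_1x}\big(e^{iw_2g(x)}-e^{iw_2z(x)}\big)dx.$$
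*Then, summing over the four choices of signs,*
$$\mathcal X(g,z):=\int_0^1\!\!\int_{\mathbb R}\frac{(p_g-p_z)^2}{p_z}\,dy\,du\le C\sum_{\pm,\pm}\iint|w_1w_2|^{-2\beta}|\Xi|^2\,d\omega_1d\omega_2.$$

*Proof.* Fix an integer $n_0\ge4K+1$, and put
$$P(u,y)=\int_0^1f_\sigma(u-x)\big[f_\sigma(y-g(x))-f_\sigma(y-z(x))\big]dx,$$
$$Q(u,y)=\int_{-n_0-1}^{-n_0}f_\sigma(u-x)f_\sigma(y-z(x))\,dx.$$
The functions $p_g-p_z$ and $p_z$ are the sums of the translates of $P$ and $Q$ by $(k,\kappa k)$, $k\in\mathbb Z$.

Wherever $P\ne0$, we have $Q\ge ce^{-2\nu(|u|+|y|)/\sigma}$. This is immediate if the lower bound in (A5) holds on $\mathbb R$. In the half-line case, $P\ne0$ forces $u\ge\sigma t_0$ and $y\ge\sigma t_0-2K$. In the integral defining $Q$ we have $x\le-1$ and $z(x)\le-2K-1$, so both arguments of $f_\sigma$ are at least $\sigma(t_0+1)$.

The Cauchy–Schwarz inequality in $k$ now gives
$$\mathcal X(g,z)\le\iint_{\{P\neq0\}}\frac{P^2}Q\le C\sum_{\pm,\pm}\big\|Pe^{\nu(\pm u\pm y)/\sigma}\big\|_2^2.$$
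The Fourier transforms of these four functions are $\phi(\sigma w_1)\phi(\sigma w_2)\Xi(w_1,w_2)$. Plancherel's theorem and (A5) conclude. □

## B Proof of Theorem 1

*Proof.* (i) By (7), $Y_l$ is a $\sqrt{v_l^G}$-Lipschitz function of $2N$ standard Gaussian variables, and its bias is at most $(\sqrt\Delta/\sigma)\sqrt{v_l^G}$. Lemma 1 therefore applies to each thresholded coefficient, with $\epsilon=\sqrt\Delta/\sigma$.

The function $z(x)-\kappa x$ is $2K$-Lipschitz. So each discarded coefficient satisfies $\hat z_l^2\le M_l^2<v_l^G$, and its error equals the minimum in the statement.

It remains to sum the terms $2v_l^G/(N\log N)$ over the thresholded coefficients. The frequencies of $\psi_l$ are at most $8\pi/(3h_l)$, hence
$$\mathcal V_l^D\le\Delta\exp\big((8\pi\sigma/(3h_l))^2\big).\tag{13}$$
The sum of the $v_l^G$ with $h_l\ge\sigma$ is thus at most $C\sigma\Delta$. The sum of the others is at most $\sum_{h_l<\sigma}M_l^2\le C\sigma^2$. This proves (i).

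(ii) The levels at which the exponential in (13) is at most $\sqrt N$ contribute $O(N^{-1/2}(\log N)^{3/2})$. The other levels have $h_l\le C(\log N)^{-1/2}$ and $\hat z_l^2\le Ch_l^5$, so they contribute $O((\log N)^{-2})$.

For the lower bound, let $q=\lceil\sqrt{\log N}/\sigma\rceil$ and $z_\pm(x)=\pm(2\pi q)^{-2}\cos(2\pi qx)$. Both functions are in $\mathcal Z$. If $q(u_n-\varepsilon_n^\star)$ were uniform modulo one, $y_n$ would have the same law under $z_+$ and $z_-$. By its Fourier series, the density of this variable modulo one differs from one by at most $3N^{-2\pi^2}$. The two sample laws are therefore within total variation $6N^{1-2\pi^2}\le1/2$, and the two-point bound gives an error at least $cq^{-4}$. □

## C Proof of Theorem 2

*Proof.* (i) By Lemma 2, we may assume $z\in\mathcal C$. Then $\tilde z_l$ lies between $0$ and $\hat z_l$, so $|\tilde z_l-\hat z_l|\le|\hat z_l|$. Also $|\tilde z_l-\hat z_l|\le\sup_{g\in\mathcal C}|\hat z_l-\hat g_l|$.

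Fix $g\in\mathcal C$ different from $z$, and put $e_l=\hat z_l-\hat g_l$ and $\rho=\|z-g\|_\infty^{1/2}$. We must show that $e_l^2\le CLv_l$. The two vanishing moments of $\Psi$ give the a priori bound
$$|e_l|\le Ch_l^{5/2}.\tag{14}$$

*Step 1: the first term of the minimum.* For all $l$,
$$|e_l|\le C\tau(1+\sigma/h_l)^\beta.\tag{15}$$
If $h_l\ge L\Delta$, this follows from (3). Otherwise it follows from (14), because $(L\Delta)^2\le C\sqrt\Delta\le C\sigma$.

Since $Lv_l\ge\tau^2$, inequality (15) settles all $l$ with $h_l\ge\sigma$. If $\tau\ge\sigma^{5/2}$, then (14) settles the others. From now on we assume $\tau<\sigma^{5/2}$. It remains to prove that
$$|e_l|\le C\tau\Big(\frac\sigma{h_la_l^2}\Big)^{\beta-1}\qquad\text{when }h_l<\sigma.\tag{16}$$

*Step 2: a first uniform bound.* We sum the wavelet series of $z-g$, using (15) when $h_l\ge\sigma$ and (14) otherwise. This gives
$$\rho^2\le C(\tau\sigma^{-1/2}+\sigma^2)\le C\sigma^2.$$
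So $\rho\le A\sigma$ for a constant $A\ge1$, as Lemma 5 requires.

*Step 3: a sharper uniform bound.* Let $x_0$ be a maximum point of the periodic function $|z-g|$. The derivative of $z-g$ vanishes there. Hence $z-g$ keeps its sign and has modulus at least $\rho^2/2$ when $|x-x_0|\le\rho/\sqrt{2K}$.

Apply Lemma 5 with $h=\rho$ and a fixed non-zero $\eta\ge0$ supported in $[-1/\sqrt{2K},1/\sqrt{2K}]$. The integral has modulus at least $c\rho^{5/2}$. Since $\alpha+h\ge\rho$ and $\beta\ge1$, we get
$$\rho^{5/2}\le C\tau(\sigma/\rho^3)^{\beta-1}.\tag{17}$$

*Step 4: the fine scales.* Let $h_l<\sigma$. If $|z'(x_l)|\ge A_1(h_l+\rho)$ or $\rho\le h_l$, then (16) is Lemma 5 with $\eta=\Psi$ and $x_0=x_l$.

Otherwise $h_l<\rho$ and $a_l\le C\rho$, so $h_la_l^2\le C\rho^3$. By (14) and (17),
$$|e_l|\le C\rho^{5/2}\le C\tau\Big(\frac\sigma{h_la_l^2}\Big)^{\beta-1}.$$
This proves (16), and hence (i).

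(ii) On every outcome, $|\tilde z_l|+|\hat z_l|\le Ch_l^{5/2}$, so $\|\tilde z-z\|\le C$. The event $z\notin\mathcal C$ thus contributes at most $C\Delta^2$.

(iii) If $\beta=1$, then $v_l=\sigma^2\Delta$. Moreover $\Delta^2\le\sigma^2\Delta$ and $L\le1+\log N$. □

## D Proof of Corollary 1

*Proof.* Suppose that $|\hat z_l|\le Ch_l^{s+1/2}$ and $v_l\le C\Delta h_l^{-2\gamma}$ for some $\gamma\ge0$. Splitting the sum in Theorem 2(ii) at a scale $h$ bounds it by $C(L\Delta h^{-2\gamma-1}+h^{2s})$. The best choice of $h$ gives $C(L\Delta)^{2s/(2s+2\gamma+1)}$.

On $\mathcal Z$ we may take $s=2$ and $\gamma=\beta^*$, because $a_l\ge h_l$. In the cases of (ii), we may take $\gamma=\beta-1$. □

## E Proof of Theorem 3

*Proof.* *Step 1: the hypotheses.* Fix a smooth $1$-periodic function $\Lambda$ which vanishes near the integers and has derivative one on $[1/4,3/4]$. Let $h$ and $a$ be as in (i). Define $z^\circ(x)=a^2\Lambda(x/a)$ on $[0,1/2]$. On $[1/2,1]$, let $z^\circ$ be a fixed smooth transition from $0$ to $\kappa$, constant near the endpoints. All functions are extended by $z(x+1)=z(x)+\kappa$.

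Let $\eta=\delta\Psi(\cdot/h)$, where
$$\delta^2h=c_1\min\{h^{2s+1},v(h,a)\}\tag{18}$$
and $s=2$ in (i) and (ii). For $c_1$ small, we have $\delta\le ah$ and $|\eta'|\le a/2$, and $\eta$ has Hölder norm of order $s$ at most one.

Group the periods of $z^\circ$ in $[0,1/2]$ into blocks of four. A *site* is a point $x^\circ$ such that $[x^\circ-Sh,x^\circ+Sh]$ lies in the middle half of the first period of a block, where $z^\circ$ has slope $a$. There are at least $c/h$ sites whose intervals have disjoint interiors.

Each site carries one bit. If it is $0$, we add to $z^\circ$ copies of $\eta$ centred at $x^\circ$ and $x^\circ+3a$. If it is $1$, we add copies centred at $x^\circ+a$ and $x^\circ+2a$. This is Prouhet's pattern $+,-,-,+$. For $K$ large, all these functions belong to $\mathcal Z$.

*Step 2: the cost of changing one bit.* The signs above produce the factor $(1-e^{iaw_1})(1-e^{2iaw_1})$ in $\Xi$. Hence
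$$|\Xi|\le C\min(1,a|w_1|)^2\,|w_2|\int_0^1|\Theta_t|\,dt,\qquad\Theta_t=\int\eta(x)e^{iw_1x+iw_2(ax+t\eta(x))}dx.\tag{19}$$
Since $\frac12<\beta<\frac52$, for bounded $r>0$ we have
$$\int|w_1|^{-2\beta}\min(1,r|w_1|)^4d\omega_1\le Cr^{2\beta-1}.\tag{20}$$
Put $H=ah$. We bound the integral in Lemma 6 on two regions, uniformly in $t$.

On $|\omega_2|\ge1/H$, we have $|w_2|^{2-2\beta}\le H^{2\beta-2}$. The change of variable $y=ax+t\eta(x)$ and Plancherel's theorem give $\int|\Theta_t|^2d\omega_2\le C\delta^2h/a$. By (20), this region contributes at most
$$Ca^{2\beta-1}H^{2\beta-2}\delta^2h/a=C\delta^2h\,(ha^2)^{2\beta-2}.$$

On $|\omega_2|<1/H$, we have $e^{iw_2t\eta}=1+O(H|w_2|)$. The two vanishing moments of $\Psi$ then give
$$|\Theta_t|\le C\delta h\big(H|w_2|+\min(1,h|w_1|)^2\big).$$
By (20) with $r=a$, the first term contributes at most
$$C\delta^2h^2a^{2\beta-1}H^{2\beta-3}=C\delta^2h(ha^2)^{2\beta-2}.$$
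By (20) with $r=h$, and since $\beta\ne3/2$, the second contributes at most $C\delta^2h^{2\beta+1}(1+H^{2\beta-3})$. As $h\le a$, its part containing $H^{2\beta-3}$ is bounded by the previous display.

So two functions $z$ and $g$ which differ by one bit satisfy
$$\mathcal X(g,z)\le C\delta^2h\max\{h^{2\beta},(ha^2)^{2\beta-2}\}\le Cc_1/N.\tag{21}$$

*Step 3: arbitrary grids.* For $\theta\in[0,1]$, replace every hypothesis $z$ by $z(\cdot-\theta)+\kappa\theta$. For $K$ large it stays in the same class. This shifts the $\chi^2$ divergence, which is a periodic function of the observation point, by $\theta$. By (21), the divergence $\mathrm{KL}_\theta$ between the two sample laws satisfies
$$\int_0^1\mathrm{KL}_\theta\,d\theta\le N\mathcal X(g,z)\le Cc_1.\tag{22}$$

*Step 4: proof of (i).* We use the single site $x^\circ=a/2$. The difference of the two hypotheses is $\delta h^{1/2}$ times a signed sum of four distinct basis wavelets.

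By continuity of translations in $L^2$, there is $\epsilon\in(0,1/2)$, depending only on $\Psi$, with the following property. If $|\theta-kh|\le\epsilon h$ for an integer $k$, the shifted hypotheses differ by at least $\delta h^{1/2}/2$ in the coefficient of scale $h$ located at $x_l=x^\circ+kh$ modulo one. Their slopes at $x_l$ lie in $[a/2,2a]$.

These shifts have measure $2\epsilon$. By (22), one of them has $\mathrm{KL}_\theta\le1/2$ if $c_1$ is small. The two-point bound and (18) give (i).

*Step 5: proof of (ii) and (iii).* We use all the sites and apply Assouad's argument [19]. We average the error over $\theta$ and over the bits, and split the squared norm over the disjoint supports attached to the sites. By (22), the average total variation distance for each bit is at most $1/2$ when $c_1$ is small. Each site then contributes at least $c\delta^2h$, so the maximal error is at least
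$$c\,h^{-1}\min\{h^{2s+1},v(h,a)\}.$$

For (ii), take $s=2$, $a$ of order $h$, and $h$ of order $N^{-1/(5+2\beta^*)}$. Then $v(h,a)\ge cN^{-1}h^{-2\beta^*}$, and the bound is $ch^4$.

For (iii), take $a=1/8$ and $h$ of order $N^{-1/(2s+2\beta-1)}$. The hypotheses belong to $\mathcal Z_s$ for $K$ large, and the bound is $ch^{2s}$.

Finally, if $\kappa\ge1$, take instead $z^\circ(x)=\kappa x$ and $a=\kappa$, with the same $h$. At each of at least $c/h$ disjoint intervals of length $2Sh$ in $(0,1)$, add either nothing or one copy of $\eta$. These functions belong to $\mathcal Z_s$ and satisfy $z'\ge1/2$. Inequality (19) still holds, because $\min(1,a|w_1|)\ge c$. Steps 2 and 3 and Assouad's argument apply unchanged, and give $ch^{2s}$ again. □
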